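# A critical batch ratio in sequential design for local linear smoothing

Claude

*Autonomous unpublished manuscript*

Cheng, Hall and Titterington chose the design for a local linear smoother sequentially, multiplying the sample size by a ratio $r>1$ at each step, and obtained integrated squared error of order $n^{-4/5}$ for every $r$. We show that the scope for improvement changes at $r_*=1.633\ldots$. Suppose that the curve has known Hölder smoothness $s>2$, that the errors have all moments finite, and that the final sample size is given. If $r<r_*$, a replicated design on the same schedule makes the ordinary local linear smoother, with constant bandwidth, converge faster than $n^{-4/5}$ by a power of $n$. If $r\geqslant r_*$ there is no such gain, even for a known quadratic curve. This converse is proved for normal errors, kernels $(1-u^2)_+^q$, non-random constant bandwidths, and designs on grids with $n^{o(1)}$ sites per bandwidth. With $O(\log n)$ equal batches the smoother attains the minimax rate $n^{-2s/(2s+1)}$, and in the setting of the converse this number of batches has the least possible order.

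Keywords: active learning; batch-sequential design; local linear regression; lower bound; mean integrated squared error; optional stopping

## 1. Introduction

Optimal design for kernel regression goes back at least to Müller (1984). Cheng *et al.* (1998) treated local linear smoothing. They minimized the asymptotic formula for mean integrated squared error over bandwidth and design density, and attained the minimum, subject to bounds on the density, by sampling in batches. Their sample size after $j$ batches is the integer part of $r^j$, and their limit theorem is the same for all $r>1$. Later contributions include Zhao and Yao (2012) and, for multivariate local polynomials, Panknin *et al.* (2021). In this literature the design improves the constant and leaves the rate unchanged. Remark 2.3 of Cheng *et al.* (1998) outlines faster rates for two other estimators, whose leading bias depends on the design density. Bias and variance can also be reduced by modifying the local linear estimator itself (Choi and Hall 1998; Cheng *et al.* 2007).

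We shall keep the estimator and the batch schedule, and ask whether the design can improve the rate. It can when $r$ is less than a constant $r_*=1.633\ldots$. Under the restrictions of Section 3.1, which include normal errors and a grid of design sites, the exponent cannot be improved for any larger $r$. The gain comes from the stochastic error. Each batch can be allocated so that its noise tends to cancel the noise already in the estimator, and $r_*$ measures how much one batch can achieve in this way.

Several ingredients have a history. Sampling until a mean takes a desired value is the optional stopping effect discussed by Anscombe (1954). See Shin *et al.* (2021) for adaptively collected sample means, and Gurel-Gurevich *et al.* (2014) for martingales steered by control of their variances. The number $\frac12\log r_*$ is, for a centred normal gain, the logarithmic control capacity of Ranade and Sahai (2019), who also relate it to moments of small order. That capacity is the threshold for stabilizing a scalar linear system whose control is multiplied by noise. Our contribution is to show that the same number decides the rate in the design problem. Here the loss is a second moment, the curve is unknown, and a lower bound has to allow for overlapping windows and weights that change with the design.

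Section 2 will describe the design and its performance, and Section 3 will give lower bounds. Proofs are in Section 4.

The data follow the model

$$Y_i=g(X_i)+\varepsilon_i,\qquad X_i\in\mathscr I=[0,1],\quad 1\leqslant i\leqslant n,$$

with independent and identically distributed errors of mean zero and variance $\sigma^2>0$. A *schedule* is a non-random sequence $0=n_0\leqslant n_1\leqslant\cdots\leqslant n_k=n$, and batch $j$ consists of observations $n_{j-1}+1,\ldots,n_j$. The design points of a batch may depend on all earlier batches and on independent randomization. The *geometric schedule* has $n_j=\lfloor r^j\rfloor$.

The estimator $\hat g(x)$ is the value at $x$ of the line fitted to all $n$ pairs by least squares, with weights $K\{(X_i-x)/h\}$. The criterion is

$$\mathrm{MISE}=\mathrm E\int_{\mathscr I}(\hat g-g)^2 .$$

Squared error is taken to be infinite where fewer than two distinct design points have positive weight.

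## 2. A steering algorithm and its properties

We shall write (C) for the following conditions.

(a) For known $s>2$, the function $g$ lies in the class $\mathscr G_s$ defined by $|g''|\leqslant C_0$ and $|g^{(d)}(x)-g^{(d)}(y)|\leqslant C_0|x-y|^{s-d}$, where $d=\lceil s\rceil-1$ and $C_0>0$.

(b) All moments of the errors are finite.

(c) The kernel $K$ is positive on $(-1,1)$ and zero elsewhere.

Put $\kappa=2s/(2s+1)$, so that $4/5<\kappa<1$.

### 2.1. Algorithm for allocating the batches

The algorithm has real parameters $\mu>0$, $R>1$ and $\lambda\geqslant1$, and positive integer parameters $L$, $M$ and $N$. Their values will be given in Section 4.1. Put

$$\nu=n_{k-L-2},\qquad B=n_k-n_{k-1},\qquad m=\lceil\nu^{1/(2s+1)}\rceil .$$

We require $M$ to be a multiple of $m$, and each of the last $L+2$ batches to have size at least $MN$. The bandwidth is $h=1/M$, and all observations are taken at the *sites* $0,h,2h,\ldots,1$. Multiples of $1/m$ are *pilot* sites and the others are *ordinary*. Any part of a batch not called for below is placed at $0$.

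(i) *Pilot estimation.* Use the first $k-L-2$ batches to take $\lfloor\nu/(m+1)\rfloor$ observations at each pilot site. Let $\tilde g(y)$ be the value at $y$ of the polynomial of degree $d$ that interpolates their means at the $d+1$ nearest pilot sites. Let $\tilde\sigma^2$ be the sample variance of those taken at $0$, replaced by $1$ if it vanishes.

(ii) *Steering.* In the next batch take $\lceil N/\lambda\rceil$ observations at each ordinary site, and declare these sites *open*. At site $y$ keep track of

$$S=\sum_{i:X_i=y}\{Y_i-\tilde g(y)\},\qquad Q=S^2/(\mu\tilde\sigma)^2 .$$

After this batch, and after each of the next $L$, an open site becomes *settled* if $Q\leqslant NR^{-L}$ and *abandoned* if $Q>N$. In each of those $L$ batches, every site that is still open receives $\lceil Q\rceil$ observations.

(iii) *Repair.* If $F>0$ ordinary sites are not settled, give each of them $\lfloor B/F\rfloor$ observations in the last batch.

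No ordinary site requests more than $N$ observations in a batch of part (ii), so the schedule is always respected.

### 2.2. Motivation, and the critical ratio

Between adjacent sites only those two sites have positive weight. Hence $\hat g$ interpolates the site means linearly, and it suffices to make those means accurate.

Heuristically, $\tilde g$ is close to $g$, so that $Q$ further observations multiply $S$ by about $1+Z/\mu$, where $Z$ denotes a standard normal variable. This factor has mean 1, but the logarithm of its modulus can have negative mean. Define

$$r_*=\sup_{\mu>0}\exp\{-\mathrm E\log(1+Z/\mu)^2\}.\tag{2.1}$$

With the best $\mu$, a run of $L$ batches typically divides $S^2$ by $r_*^L$. On the geometric schedule, however, starting $L$ batches before the end divides the available sample size by $r^L$. The net factor in squared error is $(r/r_*)^L$. When it is small we can also afford a smaller bandwidth. Steering fails at some sites, but they are few, and so the last batch can sample them heavily.

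To evaluate $r_*$, let $\Psi(\mu)=\mathrm E\log|\mu+Z|$, and let $\mathrm{Daw}(x)=e^{-x^2}\int_0^xe^{t^2}\,\mathrm dt$ be Dawson's integral. Then $\Psi'(\mu)=\sqrt2\,\mathrm{Daw}(\mu/\sqrt2)$, so the derivative of $\log\mu-\Psi(\mu)$ is $\mu^{-1}\mathrm{Daw}'(\mu/\sqrt2)$. The supremum is therefore attained at $\mu=\sqrt2x_0$, where $x_0=0.9241\ldots$ maximizes Dawson's integral. With $\gamma_E$ denoting Euler's constant,

$$r_*=4x_0^2\exp\Big\{\gamma_E-4\int_0^{x_0}\mathrm{Daw}(x)\,\mathrm dx\Big\}=1.633\ldots .$$

### 2.3. Performance of the algorithm

**Theorem 2.1.** *Assume conditions* (C), *and use the geometric schedule with $1<r<r_*$. There exist $\gamma=\gamma(r,s)>0$ and a choice of parameters, depending on $k$, such that*

$$\sup_{g\in\mathscr G_s}\mathrm{MISE}=O(n^{-(4/5)-\gamma})$$

*as $k\to\infty$. One may arrange that $\frac45+\gamma(r,s)\to\kappa$ as $r\downarrow1$.*

**Theorem 2.2.** *Assume conditions* (C). *There is a constant $A=A(s)$ such that, with $k=\lceil A\log n\rceil$, $n_j=\lfloor jn/k\rfloor$ and a suitable choice of parameters,*

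$$\sup_{g\in\mathscr G_s}\mathrm{MISE}=O(n^{-2s/(2s+1)}).$$

For normal errors, every combination of estimator and sequential design has maximal MISE at least a constant multiple of $n^{-2s/(2s+1)}$ over a Hölder class of smoothness $s$ (Castro *et al.* 2005). Thus the rate in Theorem 2.2 is best possible.

Remark 2.1 *Relation to the earlier optimum.* There is no conflict with Theorem 2.1 of Cheng *et al.* (1998). Their benchmark has a variance term proportional to $(nhf)^{-1}$, where the design density $f$ is bounded away from zero and infinity. Our design has no such density, and it needs $n$ in advance. Moreover, the number of observations at a site depends on the errors made there, so the usual variance formula does not apply.

Remark 2.2 *Interpretation.* The pilot estimator already achieves the stated rates, and an experimenter who is free to change estimator could simply report it. The theorems concern the problem in which the smoother is prescribed and only the design and bandwidth may be chosen. They show that in this problem the batch schedule can determine the rate.

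## 3. Lower bounds

Throughout this section the errors are normal and $g$ is a polynomial of degree exactly two. The design may use knowledge of both $g$ and $\sigma$.

### 3.1. Designs on a grid

We say that a design has *resolution* $\ell\geqslant1$ if its points are confined to a non-random set whose elements are at least $h/\ell$ apart. The allocation among those sites is unrestricted, and the smoother may give negative weight to some responses. The design of Section 2 has resolution 1.

**Theorem 3.1.** *Let $K(u)=(1-u^2)_+^q$ for an integer $q\geqslant1$, and let $R>r_*$. There is a constant $C$, depending only on $R$, $q$, $\sigma$ and $g''$, with the following property. For every schedule, every non-random constant bandwidth $h\in(0,1]$ and every design of resolution $\ell$,*

$$\mathrm{MISE}\geqslant C^{-1}\ell^{-C}n_*^{-4/5},\qquad\text{where}\quad n_*=\max_{1\leqslant j\leqslant k}R^{k-j}n_j .$$

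In effect, each further batch multiplies the value of the earlier observations by at most $r_*$.

**Corollary 3.1.** *Let $s>2$, take errors, kernel and bandwidths as in Theorem 3.1, and consider designs of resolution $n^{o(1)}$.*

(i) *On the geometric schedule, maximal risk $O(n^{-(4/5)-\gamma})$ over $\mathscr G_s$ is attainable for some $\gamma>0$ if and only if $r<r_*$. If $r>r_*$ and the resolution is bounded, the best rate is exactly $n^{-4/5}$.*

(ii) *Over all schedules, the least number of batches that permits the rate $n^{-2s/(2s+1)}$ is of exact order $\log n$.*

Indeed, $\mathscr G_s$ contains a polynomial of degree two. On the geometric schedule $n_*\leqslant2n\max(1,R/r)^k$ with $k=O(\log n)$, and on any schedule $n_*\leqslant R^kn$. Since $R$ may be arbitrarily close to $r_*$, Theorem 3.1 gives the negative assertions. The positive ones follow from Theorems 2.1 and 2.2, and from equal allocation to sites with spacing $h\asymp n^{-1/5}$.

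### 3.2. Designs that give non-negative weights

Order $\log n$ batches are also needed without any grid, provided that the smoother is a weighted average. This too is a property of the design in Section 2. Write $\hat g(x)=\sum w_i(x)Y_i$.

**Theorem 3.2.** *Allow any non-negative kernel, any non-random local bandwidth $h(x)$ and any design with $k$ batches. Suppose that, with probability 1, $w_i(x)\geqslant0$ for all $i$ and almost all $x$ in a fixed non-degenerate interval $\mathscr J\subseteq\mathscr I$. Then*

$$\mathrm{MISE}\geqslant c\,40^{-2k}n^{-4/5},$$

*where $c>0$ depends only on $\sigma$, $g''$ and $\mathscr J$.*

Remark 3.1 *Open questions.* We do not know whether $r_*$ remains the threshold when resolution is unrestricted, nor have we found the best exponent for a given $r<r_*$.

## 4. Proofs

### 4.1. Proofs of Theorems 2.1 and 2.2

**Lemma 4.1.** *Assume conditions* (C). *Fix $\mu>0$, $R>1$ and $\alpha\in(0,\frac12)$ such that*

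$$\mathrm E|1+Z/\mu|^{2\alpha}<R^{-\alpha}.\tag{4.1}$$

*Let the other parameters vary with $n$ so that, for some $c>0$,*

$$NR^{-L}\to\infty,\qquad 1\leqslant\lambda\leqslant N\leqslant n^{-c}\nu^\kappa.\tag{4.2}$$

*Then, uniformly over $\mathscr G_s$,*

$$\mathrm{MISE}=O\{\nu^{-\kappa}+h^4+\lambda^2R^{-L}N^{-1}+\lambda^{-2\alpha}(Bh)^{-1}+B^{-1}\}.\tag{4.3}$$

*Proof.* Let $\bar Y_y$ be the final mean at site $y$. Since $\hat g$ is the linear interpolant,

$$\int_{\mathscr I}(\hat g-g)^2\leqslant Ch^4+2h\sum_y\{\bar Y_y-g(y)\}^2.\tag{4.4}$$

We may suppose that each site draws its errors from its own infinite independent sequence. The running means $\bar\varepsilon_t$ of such a sequence form a reversed martingale, so Doob's inequality gives

$$\mathrm E\sup_{t\geqslant t_1}\bar\varepsilon_t^{\,2}\leqslant4\sigma^2/t_1,\qquad \mathrm E\sup_{t\geqslant1}\bar\varepsilon_t^{\,4}<\infty.\tag{4.5}$$

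As $\nu/m\asymp\nu^\kappa$, the pilot sites contribute $O(\nu^{-\kappa})$ to the mean of (4.4).

Put $\Delta_y=g(y)-\tilde g(y)$. Interpolation has bias $O(m^{-s})$ and bounded weights, so Rosenthal's inequality gives $\mathrm E|\Delta_y|^p=O(\nu^{-p\kappa/2})$ for every $p\geqslant2$. The error of the sample variance satisfies the same bound. Let $\mathscr E$ be the event that $|\tilde\sigma/\sigma-1|$ and $N^{1/2}\max_y|\Delta_y|$ are both at most $1/\log n$. By (4.2) and Markov's inequality, its complement has probability smaller than every power of $n^{-1}$. By (4.5) and the Cauchy–Schwarz inequality, that complement contributes $O(n^{-1})$.

Now condition on the pilot data, and suppose that $\mathscr E$ holds. The ordinary sites evolve independently during part (ii). At one of them let $Q_0$ be the first value of $Q$, let $Q_l$ be its value $l$ batches later, and let $O_l$ be the event that the site is still open after $Q_l$ is inspected. We have $\mathrm EQ_0\leqslant CN/\lambda$.

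On $O_l$ the next allocation $v=\lceil Q_l\rceil$ lies between $NR^{-L}$ and $N$. If $Z_v$ is the standardized sum of the new errors, then

$$\frac{Q_{l+1}}{Q_l}=\Big(1\pm\frac{\sigma v^{1/2}Z_v+v\Delta_y}{\mu\tilde\sigma Q_l^{1/2}}\Big)^2=\big[1\pm\{1+o(1)\}Z_v/\mu+o(1)\big]^2 .$$

The sign and the $o(1)$ terms are determined by the past, and those terms are uniformly small. Since $v\to\infty$ uniformly and $\mathrm EZ_v^2=1$, the central limit theorem and (4.1) show that, for large $n$, on $O_l$,

$$\mathrm E(Q_{l+1}^\alpha\mid\text{past})\leqslant R^{-\alpha}Q_l^\alpha,\qquad \mathrm E(Q_{l+1}\mid\text{past})\leqslant CQ_l .$$

By induction,

$$\mathrm E\{(Q_l/N)^\alpha;\,O_l\}\leqslant C\lambda^{-\alpha}R^{-l\alpha}.\tag{4.6}$$

Define $W_y=0$ if the site is settled, and otherwise $W_y=\max(1,Q/N)$, with $Q$ evaluated at the end of part (ii). On $O_L$ we have $Q_L/N>R^{-L}$, so (4.6) gives $\mathrm P(O_L)\leqslant C\lambda^{-\alpha}$. Immediate abandonment contributes at most $C/\lambda$ to $\mathrm EW_y$. Abandonment at step $l+1$ contributes at most

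$$\mathrm E(Q_{l+1}/N;\,O_l)\leqslant C\,\mathrm E(Q_l/N;\,O_l)\leqslant C\lambda^{-\alpha}R^{-l\alpha},$$

because $Q_l\leqslant N$ on $O_l$. Summing over $l$ gives $\mathrm EW_y\leqslant C\lambda^{-\alpha}$.

A settled site has at least $N/\lambda$ observations, and so

$$\{\bar Y_y-\tilde g(y)\}^2\leqslant C\lambda^2R^{-L}/N .$$

An unsettled site receives $v=\lfloor B/F\rfloor\geqslant\max\{N,B/(2F)\}$ observations in the last batch. Given the earlier batches, the mean of $\{\bar Y_y-\tilde g(y)\}^2$ is then at most

$$2S^2v^{-2}+2\Delta_y^2+\sigma^2v^{-1}\leqslant2\Delta_y^2+CW_yF/B .$$

Now $F$ counts the sites at which $W_y\geqslant1$, so by independence

$$\mathrm E\Big(F\sum_yW_y\Big)\leqslant\Big(\sum_y\mathrm EW_y\Big)^2+\sum_y\mathrm EW_y\leqslant C(M^2\lambda^{-2\alpha}+M).$$

Substituting in (4.4), and using $\mathrm E\Delta_y^2=O(\nu^{-\kappa})$, we obtain (4.3). ∎

*Proof of Theorem 2.2.* Choose $\alpha<\frac12$ with $(3+2\alpha)/4>\kappa$. As $\mu\to\infty$,

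$$\mathrm E|1+Z/\mu|^{2\alpha}=1-\alpha(1-2\alpha)\mu^{-2}+o(\mu^{-2}),$$

so (4.1) holds for some $\mu$ and some $R>1$. Take $A=4/\log R$, $M\asymp n^{1/4}$, $\lambda=n^{1/4}$ and $N=\lfloor n/(kM)\rfloor$. Let $L$ be the largest integer for which $NR^{-L}\geqslant\log n$.

Then $L\leqslant\log n/\log R\leqslant k/4$, so $\nu\asymp n$ and (4.2) holds. The five terms in (4.3) are at most of the respective orders

$$n^{-\kappa},\qquad n^{-1},\qquad n^{-1}(\log n)^3,\qquad n^{-(3+2\alpha)/4}\log n,\qquad n^{-1}\log n .$$

The first dominates. ∎

*Proof of Theorem 2.1.* Choose $R\in(r,r_*)$, and then $\mu$ such that $\mathrm E\log(1+Z/\mu)^2<-\log R$. This expectation is the limit of $\alpha^{-1}\log\mathrm E|1+Z/\mu|^{2\alpha}$ as $\alpha\downarrow0$, so (4.1) holds for some $\alpha$.

For a small fixed $\beta>0$, take

$$L=\lfloor\beta k\rfloor,\qquad\lambda^{2+2\alpha}=(R/r)^L,\qquad M\asymp(n\lambda^{2\alpha})^{1/5},$$

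and let $N$ be as large as the schedule allows. Since $m=o(n^{1/5})$, we can choose $M$ to be a multiple of $m$. We have $\nu\asymp n^{1-\beta}$, $N\asymp nhr^{-L}$ and $B\asymp n$, while $\lambda$ and $R^L$ are $n^{O(\beta)}$. Hence, if $\beta$ is small enough, $(1-\beta)\kappa>4/5$ and (4.2) holds.

The third and fourth terms of (4.3) are both of order $\lambda^{-2\alpha}/(nh)$. Therefore

$$\mathrm{MISE}=O\{n^{-(1-\beta)\kappa}+(n\lambda^{2\alpha})^{-4/5}+n^{-1}\}.$$

As $\lambda$ grows like a positive power of $n$, the first assertion follows.

For the second, fix a small $\epsilon>0$. Use the parameters from the proof of Theorem 2.2, except that $N=\lfloor n^{(3/4)-\epsilon}\rfloor$, with $L$ defined from $N$ as before. If $\log r<\frac12\epsilon\log R$, then $r^L\leqslant n^{\epsilon/2}$. So $\nu$ and the last $L+2$ batch sizes are at least a constant multiple of $n^{1-\epsilon/2}$, the algorithm is feasible, and (4.2) holds. Now (4.3) is $O(n^{-(1-\epsilon/2)\kappa}+n^{-1+2\epsilon}\log n)$, and $\epsilon$ is arbitrary. ∎

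### 4.2. Proof of Theorem 3.1

We shall bound a small negative moment of the error, one batch at a time.

**Lemma 4.2.** *Let $R_1>r_*$. For all sufficiently small $a>0$ and $\delta>0$,*

$$\mathrm E|e+\omega(Z+\theta)|^{-a}\leqslant R_1^{a/2}|e|^{-a}$$

*whenever $e\ne0$, $\omega\geqslant0$ and $|\theta|\leqslant\delta$.*

*Proof.* We may assume that $\omega>0$. Put $b=\theta+e/\omega$ and $U=\log\{|b+Z|/(1+|b|)\}$. The expectation of $\exp(|U|/2)$ is bounded uniformly in $b$. Hence $\mathrm EU$ is bounded, and $\log\mathrm E\exp(-aU)\leqslant-a\mathrm EU+Ca^2$ for $a\leqslant\frac14$. It follows that

$$\exp\Psi(b)\geqslant C^{-1},\qquad \mathrm E|b+Z|^{-a}\leqslant\exp\{-a\Psi(b)+Ca^2\}.$$

By (2.1), $|b|\leqslant r_*^{1/2}\exp\Psi(b)$, and so $|e/\omega|\leqslant(r_*^{1/2}+C\delta)\exp\Psi(b)$. Thus

$$|e/\omega|^a\,\mathrm E|b+Z|^{-a}\leqslant\{(r_*^{1/2}+C\delta)\exp(Ca)\}^a,$$

which is at most $R_1^{a/2}$ for small $a$ and $\delta$. ∎

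Fix $R_1\in(r_*,R)$, and take $a$ and $\delta$ from the lemma, with $a\leqslant1/(8q+4)$. If $p$ is a non-zero polynomial of degree at most $4q+2$, and $\|p\|$ is the largest modulus of its coefficients, then

$$\int_{-1}^1\{\|p\|/|p(x)|\}^a\,\mathrm dx\leqslant C.\tag{4.7}$$

To see this, bound the ratio by the product of $(1+|z|)/|x-z|$ over the complex roots $z$ of $p$. The square root of each factor has integral bounded uniformly in $z$, and Hölder's inequality applies.

Assume without loss of generality that $\sigma=1$ and that MISE is finite. We write $U\lesssim V$ if $U\leqslant C\ell^CV$ for a constant $C$ of the kind allowed in the theorem.

*Step 1: test intervals.* Measure distance in units of $h$. The domain becomes $[0,1/h]$, and $g$ has leading coefficient $c_gh^2$, where $c_g\neq0$ is its original leading coefficient.

Each of the $\lfloor1/h\rfloor$ unit intervals with integer endpoints contains at most $2\ell+2$ points of the form $y\pm1$, with $y$ a site. It therefore contains a non-random interval $J$, of length at least $1/(10\ell)$, whose distance from all such points is at least $1/(20\ell)$. Let $\bar{\mathrm E}$ denote expectation, followed by averaging over $x\in J$ and then over these intervals. Then

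$$\mathrm{MISE}\gtrsim\bar{\mathrm E}(\hat g-g)^2.\tag{4.8}$$

Fix $J$ and put the origin at its centre. For $x\in J$ the window contains a fixed set $\mathscr W\subset(-1,1)$ of at most $2\ell+1$ sites. For $y\in\mathscr W$ the weight $K_y=K(y-x)$ is a polynomial in $x$, and $1\lesssim K_y\leqslant1$.

*Step 2: weights.* Consider any stage at which at least two sites of $\mathscr W$ are occupied. Let $t_y$ be the number of observations at $y$, let $T_y$ be the sum of their errors, and put $t=\sum t_y$. Here and below, sums run over $\mathscr W$. Let $\Lambda$ be the line fitted at $x$. Its value at $v$ gives to each observation at $y$ the weight

$$H(y,v)=\frac{K_y}{D}\sum_zK_zt_z(z-y)(z-v),\qquad D=\sum_{y<z}K_yK_zt_yt_z(y-z)^2 .$$

Let $t_{(1)}\geqslant t_{(2)}$ be the two largest counts, and put $\tau_y=\max(t_y,t_{(2)})$. Then

$$\tau_y\max_{z\ne y}t_z=t_{(1)}t_{(2)},\qquad t_{(1)}t_{(2)}\lesssim D\lesssim t_{(1)}t_{(2)}.\tag{4.9}$$

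For $v\in\mathscr W$ the term $z=v$ in $H(y,v)$ vanishes, so $|H(y,v)|\lesssim1/\tau_v$. Since the fit reproduces lines,

$$|\Lambda(v)-g(v)|=\Big|\sum_yH(y,v)\{T_y+c_gh^2t_y(y-v)^2\}\Big|\lesssim\frac{\sum|T_y|+h^2t}{\tau_v}.\tag{4.10}$$

The weights in the estimator itself are $w_y=H(y,x)=K_yP_y(x)/D$, where

$$P_y(x)=\sum_zt_z(z-y)(z-x)\{1-(z-x)^2\}^q .$$

Up to sign, the coefficients of $x^{2q+1}$ and $x^{2q}$ in $P_y$ are $\sum t_z(z-y)$ and $(2q+1)\sum t_z(z-y)z$. Hence

$$2\|P_y\|\geqslant\sum_zt_z(z-y)^2\gtrsim\max_{z\ne y}t_z .$$

Put $\zeta=\max_y\|P_y\|/|P_y(x)|$. By (4.9) and (4.7), whatever the counts,

$$|w_y|\gtrsim\frac1{\zeta\tau_y},\qquad\frac1{|J|}\int_J\zeta^a\,\mathrm dx\lesssim1.\tag{4.11}$$

*Step 3: large bandwidths.* At the final stage $D\hat g$ is a polynomial on $J$ of degree at most $4q+1$. Also $D$ has degree $4q$, and its leading coefficient is $D_0=\sum_{y<z}t_yt_z(y-z)^2\geqslant D$. Therefore $p=D(\hat g-g)$ is a polynomial with $\|p\|\geqslant|c_g|h^2D_0$, and

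$$|\hat g-g|\geqslant|c_g|h^2|p|/\|p\| .$$

By (4.7), Jensen's inequality and (4.8), $\mathrm{MISE}\gtrsim h^4$. This proves the theorem when $h\geqslant n_*^{-1/5}$. From now on assume that $h<n_*^{-1/5}$, so that $n_jh^5\leqslant1$ for every $j$.

*Step 4: the effect of one batch.* Let $e_j$ be the error at $x$ of the estimator based on the first $j$ batches, with the same bandwidth $h$. If that estimator is undefined, set $|e_j|^{-a}=0$ and $\zeta_j=1$. Otherwise let the notation of Step 2 refer to stage $j$, with $\zeta_j=\zeta$. A superscript minus refers to stage $j-1$. Put

$$t'_y=t_y-t_y^-,\qquad G_j=\sum|T_y^-|+h^2t+t^{1/2}.$$

Let $\mathscr F$ be generated by the first $j-1$ batches and the design points of batch $j$. We claim that

$$\mathrm E(|e_j|^{-a}\mid\mathscr F)\leqslant R_1^{a/2}|e_{j-1}|^{-a}+C\ell^C(G_j\zeta_j)^a.\tag{4.12}$$

We may assume that $e_j$ is defined and that the right-hand side is finite. Given $\mathscr F$, the variable $e_j$ is normal with variance $\omega^2=\sum t'_yw_y^2$. The left-hand side is thus at most $\omega^{-a}\mathrm E|Z|^{-a}$, and (4.12) holds whenever

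$$\omega^{-1}\lesssim G_j\zeta_j.\tag{4.13}$$

Suppose first that $t'_z\geqslant\tau_z/2$ for some $z$. Then (4.11) gives $\omega\gtrsim1/(\zeta_j\tau_z^{1/2})$. Since $\tau_z\leqslant t$, we have (4.13).

Suppose instead that $t'_z<\tau_z/2$ for every $z$. At the two most heavily sampled sites $\tau_z=t_z$, so more than half of their observations are old. Hence $e_{j-1}$ is defined, and $\tau_y\leqslant2\tau_y^-$ for all $y$.

The residuals from the old line $\Lambda^-$ are orthogonal to linear functions under the kernel weights. The new weight $w_y$ is $K_y$ times a linear function of $y$, so those residuals contribute nothing to the new fit. Consequently

$$e_j=e_{j-1}+\sum_{i\text{ in batch }j,\ X_i\in\mathscr W}w_{X_i}\{Y_i-\Lambda^-(X_i)\}.$$

If $\omega=0$ then $e_j=e_{j-1}$, and (4.12) holds. Otherwise $e_j=e_{j-1}+\omega(Z+\theta)$, where $Z$ is standard normal given $\mathscr F$ and

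$$\omega\theta=\sum_yt'_yw_y\{g(y)-\Lambda^-(y)\}.$$

By (4.10) at stage $j-1$ and (4.11) at stage $j$,

$$|g(y)-\Lambda^-(y)|\lesssim G_j/\tau_y\lesssim G_j\zeta_j|w_y| .$$

Therefore $|\theta|\lesssim G_j\zeta_j\omega$. If $|\theta|>\delta$ this gives (4.13), and if $|\theta|\leqslant\delta$ Lemma 4.2 applies. This proves (4.12).

*Step 5: summation.* A site belongs to at most three of the sets $\mathscr W$, so $\bar{\mathrm E}t\leqslant6n_jh$ at stage $j$. The error sums are martingales, which gives $\mathrm E(T_y^-)^2=\mathrm Et_y^-$. Together with $n_jh^5\leqslant1$, these facts yield $\bar{\mathrm E}G_j\lesssim(n_jh)^{1/2}$.

The variable $G_j$ does not depend on $x\in J$. Averaging (4.12), and using (4.11) and Jensen's inequality, we therefore find that

$$\bar{\mathrm E}|e_j|^{-a}\leqslant R_1^{a/2}\,\bar{\mathrm E}|e_{j-1}|^{-a}+C\ell^C(n_jh)^{a/2}.$$

The recursion starts from zero. Since $n_j\leqslant R^{-(k-j)}n_*$ and $R_1<R$,

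$$\bar{\mathrm E}|e_k|^{-a}\lesssim\sum_{j=1}^k(R_1^{k-j}n_jh)^{a/2}\lesssim(n_*h)^{a/2}.$$

Finiteness of MISE ensures that $e_k$ is defined with probability 1. By Jensen's inequality,

$$\bar{\mathrm E}e_k^2\geqslant(\bar{\mathrm E}|e_k|^{-a})^{-2/a}\gtrsim(n_*h)^{-1}\geqslant n_*^{-4/5},$$

and (4.8) completes the proof. ∎

### 4.3. Proof of Theorem 3.2

By symmetry take $g''>0$, and assume that MISE is finite. Fix $x\in\mathscr J$ at which the weights are almost surely defined and non-negative. They have the form $w_i=K_iP(X_i)$, where $K_i=K\{(X_i-x)/h(x)\}$ and $P$ is linear.

Consider the points of one batch for which $K_i>0$, if there are any, and let $y_-\leqslant y_+$ be their extremes. Since $P(y_\pm)\geqslant0$, the final weights on this batch are a non-negative combination of the two vectors with entries $K_i(X_i-y_-)$ and $K_i(y_+-X_i)$. If $y_-=y_+$, use the single vector with entries $K_i$ instead.

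These vectors have non-negative entries and are known before the batch is observed. Their inner products with its errors are conditionally normal and non-negatively correlated. By Slepian's inequality, both exceed their standard deviations with conditional probability at least $\mathrm P(Z>1)^2>1/40$.

Let $A_x$ be the event that this happens in every such batch, so that $\mathrm P(A_x)\geqslant40^{-k}$. On $A_x$ the triangle inequality gives $\sum w_i\varepsilon_i\geqslant\sigma(\sum w_i^2)^{1/2}$, and hence

$$\hat g(x)-g(x)\geqslant\tfrac12g''\sum w_i(X_i-x)^2+\sigma\Big(\sum w_i^2\Big)^{1/2}.$$

Put $b=n^{-1/5}$, and let $V(x)$ count the design points within $b$ of $x$. Then

$$1=\sum w_i\leqslant b^{-2}\sum w_i(X_i-x)^2+V(x)^{1/2}\Big(\sum w_i^2\Big)^{1/2}.$$

The indicator of $A_x$ is therefore at most $C|\hat g(x)-g(x)|\{b^{-2}+V(x)^{1/2}\}$. Take expectations, integrate over $\mathscr J$, and apply the Cauchy–Schwarz inequality with $\int V\leqslant2nb$. This gives $40^{-k}|\mathscr J|\leqslant Cn^{2/5}\,\mathrm{MISE}^{1/2}$, as required. ∎
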